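# Optimal thresholds and prices in observable queues with private waiting costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the observable queue of Naor [14] and Chen and Frank [8] when customers have private values $v$ and private waiting costs $c$. Arrivals are Poisson, service is exponential, and the firm may preempt and dismiss customers. Borgs et al. [5] found the optimal threshold for identical customers and left heterogeneous waiting costs open. We solve the problem exactly for every bounded population in which $c$ and $v/c$ increase together, for any number of servers, with or without discounting. The optimal policy gives each queue position a cutoff type, computed by an explicit scalar recursion. State dependent prices implement it truthfully. Under a regularity condition, the same recursion applied to virtual types maximizes revenue over all dynamic mechanisms. We also treat a common value $V$ with continuously distributed, bounded waiting costs. For one overloaded server without discounting, we find the optimal revenue up to an additive constant. The loss from congestion, which grows like $\log V$ for identical customers, can then stay bounded.

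*Key words:* Queues, pricing, admission threshold, priority scheduling, dynamic mechanism design

## 1. Introduction

A firm sells a service to customers who arrive at random and dislike waiting. It can let its prices and admission decisions depend on the state of the queue. If all customers are alike, the best policy is described by one number, the queue length at which admission stops. Borgs, Chayes, Doroudi, Harchol-Balter and Xu [5] gave this number in closed form. They showed that it determines the optimal earning rate through a very simple formula, and that it grows linearly, as a square root, or logarithmically in the valuation, according to the load.

Their paper ends by asking about heterogeneous values, heterogeneous waiting costs, and discounting. Waiting costs raise two difficulties. First, the state of the queue becomes a list of types. An impatient customer should be served early, but she is also expensive to keep, so it is not clear whom to give up when the queue grows. Second, a customer's outcome has two components, the chance of service and the delay, and different types rank these outcomes differently. Truthful reporting therefore does not follow from a single monotonicity property.

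We resolve both difficulties when the population is *ordered*, meaning that a customer with a higher waiting cost has a weakly higher ratio of value to waiting cost. Examples are waiting costs proportional to value, costs $c_0+bv$ with $c_0,b\ge0$, and costs $bv^r$ with $0\le r\le 1$.

The solution slices the population into layers, one for each type $x$, consisting of the customers above $x$. Each layer behaves like the homogeneous queue of [5], with the increments of $v$ and $c$ at $x$ as its value and waiting cost. The layers cannot all use their preferred thresholds, and our recursion finds the optimal compromise. The key step is to show that this compromise never keeps a customer in a position that she would not tolerate herself. This one fact yields both the optimality of the policy and its incentive compatibility.

Section 2 reviews related work, Section 3 gives the model, and Section 4 lists our results. Section 5 derives the optimal policy. Section 6 treats prices, revenue, and asymptotics. Section 7 considers a common valuation, where the population is not ordered and our answer is exact only up to a constant.

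## 2. Literature Review

### 2.1. Unobservable queues

Most work on private waiting costs uses menus that ignore the state of the queue. Mendelson and Whang [12] maximize welfare in this setting, and Afèche [1] and Afèche and Pavlin [3] maximize revenue. Delay costs that grow with the valuation are studied by Afèche and Mendelson [2] and by Nazerzadeh and Randhawa [15].

### 2.2. Observable queues

For identical customers, see [14, 8, 5]. With heterogeneous values, Kim and Randhawa [11] show that dynamic pricing has a loss of cube-root order, and Qu and Varma [16] give general lower bounds for arrival rates that depend on the queue length. Ata and Olsen [4] find asymptotically optimal dynamic menus for two classes with private delay costs.

The closest work is that of Che and Choi [7]. They find the revenue-maximizing dynamic mechanism when values are private and the waiting cost is common and known. Their mechanism serves the highest value first and has one cutoff per position. Our Theorems 1 and 3 reduce to their solution for a nonstorable service when $c$ is constant, there is one server, and there is no discounting. They also allow storable goods, which we do not. With a common waiting cost, a higher type is always better to keep. When $c$ varies, this has to be proved, and Lemma 2 proves it for ordered populations.

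### 2.3. Admission and expulsion control

Evaluating a queue position through the problem of its lowest-priority occupant is an idea of Hassin [10] and of Xu and Shanthikumar [18]. Righter [17] and Brouns and van der Wal [6] prove threshold structure in multiclass models with expulsion, with two servers and two classes respectively. Value functions that are additive over order statistics go back to the sequential assignment problem of Derman, Lieberman and Ross [9]. Our use of virtual types follows Myerson [13].

## 3. The Model

### 3.1. The queueing model

Customers arrive in a Poisson process of rate $\lambda$. There are $s$ servers with rates $\mu_1\ge\dots\ge\mu_s>0$, and a customer assigned to server $i$ completes at rate $\mu_i$. Put $\mu_n=0$ for $n>s$, and $m_n=\mu_1+\dots+\mu_n$, with $m_0=0$. The firm and the customers discount at rate $\alpha\ge0$. When $\alpha=0$, the objective is the long-run average.

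### 3.2. Customers

Types are independent and identically distributed. A customer of type $x$ gains $v(x)$ if her service is completed, and loses $c(x)$ per unit of time in the system. Her utility is linear in money.

**Definition 1.** The population is *ordered* if types lie in $(0,\bar x]$, the functions $v$ and $c$ are absolutely continuous and nondecreasing on $[0,\bar x]$ with $v(0)=c(0)=0$, and on $(0,\bar x]$ we have $c>0$ and $\nu(x)\equiv v(x)/c(x)$ nondecreasing.

The distribution of types is arbitrary and may have atoms. Let $\Lambda(x)$ be the arrival rate of types strictly above $x$.

The curve in Definition 1 is only a convenience. Any bounded set of positive pairs $(v,c)$ on which $c$ and $v/c$ increase together lies on such a curve. To obtain one, take the closure, bridge the gaps and the distance to the origin by segments, and parametrize by $v+c$.

For an ordered population, $x>0$, and any $y$,
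$$|v(y)-v(x)|\ge \nu(x)\,|c(y)-c(x)|,\qquad\text{and so}\qquad v'\ge \nu c'\ \text{ a.e.} \tag{3.1}$$

### 3.3. The firm

A *policy* observes types and, using only the past and possibly randomization, assigns customers to servers. Each server takes at most one customer, and each customer at most one server. A policy may preempt, idle, or dismiss a customer at any time, including on arrival. *Welfare* is value delivered minus waiting costs.

A *mechanism* does not observe types. It is any procedure for disclosing information, receiving messages, collecting payments, and making the above decisions, together with an equilibrium in which every type has nonnegative expected utility. Customers know their own arrival times. In the mechanisms we construct, a customer who joins stays until she is served or dismissed. A refundable deposit enforces this at no cost.

For $\alpha=0$, revenue up to time $t$ counts the payments of customers who arrive by $t$. Under any policy, these customers generate expected welfare at most $o(t)$ after time $t$, uniformly over policies. To see this, let $\bar v$ bound the values. Customers with $c\le\varepsilon$ contribute at most $\bar v\lambda t\,\mathbb P(c\le\varepsilon)$. The others generate welfare at a nonpositive expected rate until at most $m_s\bar v/\varepsilon$ of them remain, so they contribute at most $m_s\bar v^2/\varepsilon$.

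### 3.4. The problem of a single customer

Consider a customer with value $v\ge0$ and waiting cost $c\ge0$, where the customer of rank $n$ uses server $n$. She is overtaken at rate $\Lambda$, moves up when someone ahead of her completes, and is dismissed on reaching rank $k+1$. Let $\delta^k_n=\delta_n^k(v,c,\Lambda)$ be her expected discounted surplus from rank $n$, with $\delta^k_n=0$ for $n>k$. Then
$$(\alpha+m_n+\Lambda)\delta^k_n-m_{n-1}\delta^k_{n-1}-\Lambda\delta^k_{n+1}=\mu_nv-c,\qquad 1\le n\le k. \tag{3.2}$$
We have $\delta^k_n=vP-cT$, where $P\le1$ is her discounted probability of service and $T$ is her expected discounted time in the system. In particular, $\delta_n^k$ is linear in $(v,c)$ and at most $v$.

Eliminating variables from $n=1$ upward gives
$$Z_n=\alpha+m_n+\Lambda\Big(1-\frac{m_{n-1}}{Z_{n-1}}\Big),\qquad u_n=\frac{\mu_nv-c+m_{n-1}u_{n-1}}{Z_n},\qquad \delta^k_n=u_n+\frac{\Lambda}{Z_n}\delta^k_{n+1}. \tag{3.3}$$
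Terms containing $m_0$ are zero. Thus $u_k=\delta^k_k$ is the surplus from the last permitted rank. We call $k$ *tolerable* for $(v,c,\Lambda)$ if $k=0$ or $u_k(v,c,\Lambda)\ge0$.

In the *basic case* of one server of rate $1$ and $\alpha=0$, we have $Z_n=S_n/S_{n-1}$ and
$$u_k=\frac{v-cD_k(\Lambda)}{S_k(\Lambda)},\qquad S_k(\Lambda)=\sum_{j=0}^k\Lambda^j,\qquad D_k(\Lambda)=\sum_{j=0}^{k-1}S_j(\Lambda). \tag{3.4}$$
The optimal threshold for identical customers with load $\rho$ and $v/c=\nu$ is $k^*(\rho,\nu)=\max\{k:D_k(\rho)<\nu\}$. This is the quantity expressed through the Lambert W function in [5].

## 4. Summary of results

The first four results concern ordered populations.

- **The optimal policy (Theorem 1).** There are cutoffs $\theta_1\le\theta_2\le\cdots$ such that it is optimal to rank customers by type, serve them in that order, and keep the customer of rank $n$ exactly when her type exceeds $\theta_n$. In the basic case, $\theta_1=\inf\{x:v(x)>c(x)\}$, and $\theta_{k+1}$ is the infimum of the points $x\ge\theta_k$ at which
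$$\int_{\theta_k}^{x}\frac{v'(y)-D_{k+1}(\Lambda(y))\,c'(y)}{S_k(\Lambda(y))}\,dy>c(\theta_k). \tag{4.1}$$

- **Prices and revenue (Theorems 2 and 3).** Explicit state dependent prices implement this policy truthfully. For regular type distributions, the same construction applied to virtual values and virtual waiting costs maximizes revenue over all mechanisms.

- **The earning rate (Theorem 4).** In the basic case, let $K\ge1$ be the number of positions that are open to some type. The optimal welfare lies between $v(\bar x)-(K+1)c(\bar x)$ and $v(\bar x)-Kc(\bar x)$. The same holds for the optimal revenue under regularity, with its own $K$. So the earning rate formula of [5] survives heterogeneity.

- **Asymptotics (Theorem 5).** In the basic case with $v=\nu c$ and $\nu\to\infty$, three regimes can coexist in one queue. For a smooth type distribution, the number of positions open to a type grows logarithmically, as a cube root, or linearly, according as the load of the types above it exceeds, equals, or falls below one.

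- **A common valuation (Theorem 6).** In the basic case with load $\rho>1$, common value $V$, and a continuous distribution $F$ of waiting costs on $[0,\bar c]$, the optimal welfare and the optimal revenue both equal
$$V-\int_0^{\bar c}\log_\rho\min\{V,1/F(y)\}\,dy+O(1).$$

## 5. The Analysis

In this section and the next, the population is ordered.

### 5.1. Tolerable ranks

**Lemma 1.** *Suppose that $k$ is tolerable for $(v,c,\Lambda)$.*

(a) *Every $j\le k$ is tolerable, $\delta^k_n\ge0$ for all $n$, and $kc\le m_kv$.*

(b) *If $k\ge1$ and $\Lambda'\le\Lambda$, then $u_k(v,c,\Lambda')\ge u_k(v,c,\Lambda)$. If $c>0$, then $k$ is tolerable for $(a,b,\Lambda')$ whenever $\Lambda'\le\Lambda$, $b\ge0$ and $a\ge (v/c)b$.*

(c) *If $n'\ge n$, $k'\le k$ and $\Lambda'\ge\Lambda$, then $\delta^k_n(v,c,\Lambda)\ge\delta^{k'}_{n'}(v,c,\Lambda')$.*

*Proof.* By induction in (3.3), $Z_n\ge m_n$ and $Z_n$ is nondecreasing in $\Lambda$. The elimination applies to any right-hand side in (3.2), and also when the diagonal coefficients are increased. It therefore gives a *comparison principle* for such systems: nonnegative right-hand sides and a nonnegative boundary value give a nonnegative solution.

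(a) Suppose that $j$ is the first index with $u_j<0$. Then $\mu_jv<c$, so $\mu_iv<c$ and $u_i<0$ for all $i\ge j$. Hence $u_1,\dots,u_k\ge0$, and $\delta_n^k\ge0$ by (3.3). Summing (3.2) gives
$$m_kv-kc=\alpha\sum_n\delta^k_n+m_k\delta^k_k+\Lambda\delta^k_1\ge0.$$

(b) Use induction on $j\le k$. Lowering $\Lambda$ does not decrease the nonnegative numerator of $u_j$ and does not increase its denominator. This proves the first claim. The second follows by linearity, since $(a,b)$ is a nonnegative combination of $(v,c)$ and $(1,0)$.

(c) Write $d_n=\delta^k_n(v,c,\Lambda)$ and $e_n=d_n-d_{n+1}$. Subtracting consecutive equations in (3.2) gives, for $n<k$,
$$(\alpha+m_{n+1}+\Lambda)e_n-m_{n-1}e_{n-1}-\Lambda e_{n+1}=(\mu_n-\mu_{n+1})(v-d_n)\ge0.$$
Since $e_k=d_k\ge0$, the comparison principle gives $e_n\ge0$ for all $n$. Now, for $n\le k'$,
$$(\alpha+m_n+\Lambda')d_n-m_{n-1}d_{n-1}-\Lambda'd_{n+1}=\mu_nv-c+(\Lambda'-\Lambda)e_n\ge\mu_nv-c,$$
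and $d_{k'+1}\ge0$. A second comparison gives $d_n\ge d_{n'}\ge\delta^{k'}_{n'}(v,c,\Lambda')$. □

### 5.2. Constructing the cutoffs

Start with $\theta_0=0$ and $\gamma_0\equiv0$. Given $\theta_k<\bar x$, define for $x\in[\theta_k,\bar x]$
$$\gamma_k(x)=\int_{\theta_k}^x u_k\big(v'(y),c'(y),\Lambda(y)\big)\,dy\quad(k\ge1),\qquad H_{k+1}(x)=\mu_{k+1}v(x)-c(x)+m_k\gamma_k(x),$$
and set
$$\theta_{k+1}=\inf\{x\in[\theta_k,\bar x]:H_{k+1}(x)>0\}. \tag{5.1}$$
If this set is empty, we stop, put $K=k$, and put $\theta_n=\bar x$ for all $n>K$. Otherwise $\theta_{k+1}<\bar x$ by continuity. In the basic case, (3.4) turns (5.1) into (4.1). Let
$$k(x)=\#\{n\ge1:\theta_n<x\}$$
be the number of positions open to type $x$.

**Lemma 2.** *Let $k\ge1$ and $\theta_k<\bar x$. Then $H_k(\theta_k)=0$. For every $x>\theta_k$, the rank $k$ is tolerable for $(v(x),c(x),\Lambda(x))$, and*
$$0\le\gamma_k(x)\le u_k\big(v(x),c(x),\Lambda(x)\big). \tag{5.2}$$

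*Proof.* We use induction on $k$. First, $H_k(\theta_{k-1})\le0$. For $k=1$ this holds because $H_1(0)=0$. For $k\ge2$,
$$H_k(\theta_{k-1})=\mu_kv(\theta_{k-1})-c(\theta_{k-1})\le H_{k-1}(\theta_{k-1})=0.$$
Continuity now gives $H_k(\theta_k)=0$.

Fix $x>\theta_k$, and choose $z\in(\theta_k,x]$ with $H_k(z)>0$. Evaluate (3.3) at $(v(z),c(z),\Lambda(z))$. By (5.2) for $k-1$,
$$Z_ku_k=\mu_kv(z)-c(z)+m_{k-1}u_{k-1}\ge H_k(z)>0.$$
So $k$ is tolerable at $z$. Since $\nu(x)\ge\nu(z)$ and $\Lambda(x)\le\Lambda(z)$, Lemma 1(b) shows that it is tolerable at $x$.

By (3.1) and Lemma 1(b), for almost every $y\in(\theta_k,x)$,
$$0\le u_k\big(v'(y),c'(y),\Lambda(y)\big)\le u_k\big(v'(y),c'(y),\Lambda(x)\big).$$
Integrate over $(z,x)$, where now $z\in(\theta_k,x)$ is arbitrary. By linearity, the right side integrates to
$$u_k\big(v(x),c(x),\Lambda(x)\big)-u_k\big(v(z),c(z),\Lambda(x)\big).$$
The subtracted term is nonnegative by Lemma 1(b). Letting $z\downarrow\theta_k$ proves (5.2). □

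By Lemma 1(a), the construction stops, with $K\le m_s\nu(\bar x)$. By (5.1) and Lemma 2,
$$H_{k+1}\le0\quad\text{on }[\theta_k,\theta_{k+1}],\qquad 0\le k\le K. \tag{5.3}$$

### 5.3. The optimal policy

The *cutoff policy* ranks customers by decreasing type, breaking ties by order of arrival. It assigns rank $n$ to server $n$, and dismisses the customer of rank $n$ if her type is at most $\theta_n$. Define
$$g_n(x)=\int_0^x\delta_n^{k(y)}\big(v'(y),c'(y),\Lambda(y)\big)\,dy,\qquad B_n(x)=\int_0^x\Lambda(y)g_n'(y)\,dy,\qquad \mathcal W=B_1(\bar x).$$
For a state $\mathbf x=(x_1\ge\dots\ge x_N)$, put $h(\mathbf x)=\sum_ng_n(x_n)$.

**Theorem 1.** *For an ordered population, the cutoff policy maximizes welfare over all policies. If $\alpha>0$, the optimal welfare from state $\mathbf x$ is $h(\mathbf x)+\mathcal W/\alpha$. If $\alpha=0$, the optimal welfare rate is $\mathcal W$, and no policy started empty earns more than $\mathcal Wt$ in expectation by time $t$.*

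*Proof.* Lemmas 1 and 2 and (3.1) give
$$0\le g_n'\le v'\quad\text{a.e.} \tag{5.4}$$
Also, $g_n=0$ on $[0,\theta_n]$, and $g_k=\gamma_k$ on $[\theta_k,\theta_{k+1}]$. In particular, $h$ is bounded and nonnegative. We verify the optimality equation. Throughout, $x_0=\bar x$ and $x_{N+1}=0$.

*Dismissals.* Removing a customer weakly lowers every order statistic, so by (5.4) it cannot increase $h$. The customers with $x_n\le\theta_n$ occupy the last ranks and contribute nothing to $h$. Hence the dismissals made by the cutoff policy leave $h$ unchanged.

*Service.* A completion at rank $n$ changes value delivered plus $h$ by
$$\Gamma_n=v(x_n)-\sum_{j=n}^N\big[g_j(x_j)-g_j(x_{j+1})\big].$$
With $\Gamma_{N+1}=0$, (5.4) gives
$$\Gamma_n-\Gamma_{n+1}=(v-g_n)(x_n)-(v-g_n)(x_{n+1})\ge0.$$
So the best assignment puts rank $n$ on server $n$. Its contribution to the drift is
$$\sum_{n=1}^N\mu_n\Gamma_n=\sum_{n=1}^N\big[\mu_nv(x_n)-m_ng_n(x_n)+m_{n-1}g_{n-1}(x_n)\big].$$

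*Arrivals.* An arrival of type $y$ replaces $x_n$ by $\min\{x_{n-1},\max\{x_n,y\}\}$ for $1\le n\le N+1$. Integrating over $y$, arrivals contribute
$$\sum_{n=1}^{N+1}\big[B_n(x_{n-1})-B_n(x_n)\big]=\mathcal W+\sum_{n=1}^N\big[B_{n+1}(x_n)-B_n(x_n)\big].$$

*The total drift.* Add these two contributions, and subtract the waiting costs and $\alpha h$. The result is $\mathcal W+\sum_n\Psi_n(x_n)$, where
$$\Psi_n=\mu_nv-c-(\alpha+m_n)g_n+m_{n-1}g_{n-1}+B_{n+1}-B_n. \tag{5.5}$$
We claim that $\Psi_n=0$ on $(\theta_n,\bar x]$ and $\Psi_n\le0$ on $[0,\theta_n]$.

For $x>\theta_n$ we have $n\le k(x)$, and $\Psi_n'=0$ a.e. is exactly (3.2) for the triple $(v',c',\Lambda)$. Moreover, if $\theta_n<\bar x$, then $\Psi_n(\theta_n)=H_n(\theta_n)=0$. This proves the first part.

For $x\le\theta_n$, choose $k\le\min\{n-1,K\}$ with $x\in[\theta_k,\theta_{k+1}]$. If $k=n-1$, then $\Psi_n(x)=H_{k+1}(x)$. Otherwise $\Psi_n(x)=\mu_nv(x)-c(x)\le H_{k+1}(x)$. In both cases (5.3) gives $\Psi_n(x)\le0$.

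It follows that, under every policy,
$$(\text{discounted welfare up to }t)+e^{-\alpha t}h(\mathbf x(t))-\mathcal W\int_0^te^{-\alpha\tau}\,d\tau$$
is a supermartingale. Under the cutoff policy it is a martingale. Taking expectations, and using that $h$ is bounded and nonnegative, proves the theorem. □

**Example.** In the basic case, let customers with $(v,c)=(3,1)$ arrive at rate $2$, and customers with $(v,c)=(3x,x)$, where $x>1$, at rate $1/2$. Parametrize by $c$. Then $\theta_1=0$. The integrand of (4.1) for $k=1$ is $-3/7$ below $1$ and $1/3$ above $1$. So the second position is opened, to the high type only, exactly when $x>16/7$. The high type would always tolerate that position. For smaller $x$ she is refused it because of the low types whom she would later displace.

## 6. Results: prices, the optimal earning rate, and asymptotics

### 6.1. State dependent prices

To treat welfare and revenue together, we let the policy run on scores instead of types. Let reports lie in $[\underline x,\bar x]$. A *scoring* is a nondecreasing map $\sigma$ from reports to the types of a second ordered population, or to $0$. Whenever $\sigma(x)>0$, the ratio of value to waiting cost at $\sigma(x)$ must be at most $\nu(x)$. The identity is a scoring. The firm runs the cutoff policy for the population of scores, and turns away customers with score $0$.

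As long as a customer is kept, nobody ranked ahead of her is dismissed. Her experience is therefore that of Section 3.4, with her own score's threshold and overtaking rate. Fix the state at her arrival, and let $P(z)$ and $T(z)$ be the quantities of Section 3.4 when she reports $z$. She pays, on arrival,
$$p(z)=v(z)P(z)-c(z)T(z)-U(z),\qquad U(z)=\int_{\underline x}^z\big(v'P-c'T\big)\,dy. \tag{6.1}$$

**Theorem 2.** *For any scoring and any state, if later arrivals report truthfully, then truthful reporting is optimal under the prices (6.1) and gives nonnegative utility.*

*Proof.* A higher report gives a weakly better rank, a weakly higher threshold, and a weakly lower overtaking rate. By Lemma 2 and Lemma 1(b), the threshold of report $z$ is tolerable, at its overtaking rate, for every pair $(a,b)$ with $b\ge0$ and $a\ge\nu(z)b$. For such pairs, Lemma 1(a) and (c) give
$$aP(z)-bT(z)\ge\max\{0,\ aP(z')-bT(z')\}\qquad\text{for all }z'<z. \tag{6.2}$$
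By (3.1), it follows that $U\ge0$.

Let $W_z(x)=v(x)P(z)-c(x)T(z)$. Type $x$ obtains $W_z(x)-W_z(z)+U(z)$ by reporting $z$. We must show that this is at most $U(x)$. Take a partition $z_0<\dots<z_r$ of the interval between $x$ and $z$, and put
$$\Delta_i=W_{z_{i-1}}(z_i)-W_{z_{i-1}}(z_{i-1}).$$
By (3.1), we may apply (6.2) at $z_i$ with $(a,b)=(|v(x)-v(z_i)|,\,|c(x)-c(z_i)|)$.

If $z<x$, this gives
$$W_{z_{i-1}}(x)-W_{z_{i-1}}(z_{i-1})\le\Delta_i+W_{z_i}(x)-W_{z_i}(z_i),$$
and so $W_z(x)-W_z(z)\le\sum_i\Delta_i$. If $z>x$, it gives
$$W_{z_i}(z_i)-W_{z_i}(x)\ge\Delta_i+W_{z_{i-1}}(z_{i-1})-W_{z_{i-1}}(x),$$
and so $W_z(z)-W_z(x)\ge\sum_i\Delta_i$.

The functions $P$ and $T$ are bounded and continuous off a countable set. As the partition is refined, $\sum_i\Delta_i$ therefore tends to $|U(x)-U(z)|$. Both cases give the required inequality. □

With the identity scoring, Theorem 2 shows that private information causes no loss of welfare.

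### 6.2. Revenue maximization

Suppose that types have distribution $F$ with a continuous positive density $f$ on $[\underline x,\bar x]$. Suppose also that $v$ and $c$ are positive and continuously differentiable on $(\underline x,\bar x]$. Define the virtual value and virtual waiting cost by
$$\tilde v=v-\eta v',\qquad\tilde c=c-\eta c',\qquad\text{where }\eta=(1-F)/f.$$
By (3.1),
$$\tilde v\le\nu\tilde c. \tag{6.3}$$

**Definition 2.** The population is *regular* if $\{\tilde v>0\}$ is an interval on which $\tilde c$ and $\tilde v/\tilde c$ are nondecreasing.

Two families illustrate the condition.

- If $c=c_0+bv$ with $c_0,b\ge0$, then $\tilde c=c_0+b\tilde v$. Myerson's condition that $\tilde v$ be nondecreasing is then sufficient.
- If $c=bv^r$ with $0\le r\le1$, take $x=v$ and $\zeta=\eta/v$. Then $\tilde v=v(1-\zeta)$ and $\tilde c=bv^r(1-r\zeta)$. It suffices that $\zeta$ be nonincreasing, which holds whenever the hazard rate of $F$ is nondecreasing.

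For a regular population, the pairs $(\tilde v,\tilde c)$ with $\tilde v>0$ form an ordered population. Give score $0$ to all other types. By (6.3), this defines a scoring.

**Theorem 3.** *For an ordered, regular population, the cutoff policy for the virtual pairs, with the prices (6.1), maximizes revenue over all mechanisms. Starting empty, its revenue equals the optimal welfare of the virtual population.*

*Proof.* This mechanism is truthful by Theorem 2. Given the state at an arrival, Fubini's theorem gives $\mathbb E\,p=\mathbb E[\tilde vP-\tilde cT]$. Its revenue is therefore the optimal virtual welfare.

Now take any mechanism, and consider its $i$th arriving customer. Let $q(x)$, $w(x)$ and $\pi(x)$ be her expected discounted service indicator, time in the system, and payment when she follows the strategy of type $x$. When $\alpha=0$, we count these only on the event that she arrives by time $t$. Her utility $Y=vq-cw-\pi$ is nonnegative. Since type $y$ can imitate type $x$,
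$$Y(y)\ge Y(x)+\big(v(y)-v(x)\big)q(x)-\big(c(y)-c(x)\big)w(x). \tag{6.4}$$

Let $A=\{x:v(x)q(x)\ge c(x)w(x)\}$, and let $\underline Y(x)=\inf_{y\ge x}Y(y)$, which is nonnegative and nondecreasing. For $x\in A$, the right side of (6.4) is nondecreasing in $y\ge x$, by (3.1). Hence $\underline Y(x)=Y(x)$, and (6.4) holds with $\underline Y$ in place of $Y$ for $y\ge x$. Thus $\underline Y'\ge v'q-c'w$ a.e. on $A$, and
$$\underline Y(x)\ge\int_{\underline x}^x\mathbf 1_A\,(v'q-c'w)\,dy.$$
Since $\pi\le(vq-cw)\mathbf 1_A-\underline Y$, we obtain
$$\mathbb E\,\pi\le\mathbb E\big[(\tilde vq-\tilde cw)\mathbf 1_A\big].$$
On $A\cap\{\tilde v\le0\}$, (6.3) gives $\tilde vq-\tilde cw\le\tilde v\,(q-w/\nu)\le0$. We may therefore replace $A$ by $A_i=A\cap\{\tilde v>0\}$.

Sum over $i$. The resulting bound is the virtual welfare of the following policy. It simulates the mechanism, turns away customer $i$ unless her type is in $A_i$, and leaves a server idle whenever the mechanism would use it for a customer who was turned away. Theorem 1 bounds this welfare. When $\alpha=0$, the welfare accrued after time $t$ is at most $o(t)$ by Section 3.3. □

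### 6.3. The earning rate at the optimal cutoffs

**Theorem 4.** *Let $\alpha=0$. For every $x\in(0,\bar x]$, with $k=k(x)$,*
$$m_{k+1}v(x)-(k+1)c(x)\le B_1(x)\le m_kv(x)-kc(x). \tag{6.5}$$
*In particular, in the basic case with $K\ge1$,*
$$v(\bar x)-(K+1)c(\bar x)\le\mathcal W\le v(\bar x)-Kc(\bar x). \tag{6.6}$$
*For a regular population, (6.6) also holds for the optimal revenue, with the value of $K$ given by the virtual cutoffs.*

*Proof.* Sum the identities $\Psi_n(x)=0$ over $n\le k$. Since $B_{k+1}(x)=0$, this gives
$$B_1(x)=m_kv(x)-kc(x)-m_kg_k(x).$$
The upper bound follows from $g_k\ge0$, and the lower bound is (5.3). For revenue, note that $\eta(\bar x)=0$, so the top virtual pair is $(v(\bar x),c(\bar x))$. □

Thus the top type and the number of open positions determine the earning rate to within $c(\bar x)$, whatever the arrival rate and the type distribution. In the basic case, (6.6) also shows that when the optimal revenue is strictly below the optimal welfare, the revenue maximizer opens *at least as many* positions as the welfare maximizer. In Naor's fixed price model the comparison goes the other way [14].

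### 6.4. Asymptotic analysis

We now take the basic case with $c(x)=x$ and $v(x)=\nu x$, where $\nu>1$ is constant. Each type's threshold lies between two of the Lambert W thresholds of [5]:
$$k^*(\lambda,\nu)\le k(x)\le k^*(\Lambda(x),\nu). \tag{6.7}$$
Indeed, (4.1) gives $\theta_k=0$ whenever $D_k(\lambda)<\nu$. Conversely, the proof of Lemma 2 gives $D_{k(x)}(\Lambda(x))<\nu$.

**Theorem 5.** *In this setting, fix $\Lambda$ and $x\in(0,\bar x]$, and let $\nu\to\infty$.*

(i) *If $\Lambda(x)>1$ and $\Lambda$ is continuous at $x$, then $k(x)\sim\log_{\Lambda(x)}\nu$.*

(ii) *If $\Lambda(x)=1$ and $\Lambda'(x)<0$, then $k(x)=\Theta(\nu^{1/3})$.*

(iii) *For every $x$, we have $k(x)/\nu\to x^{-1}\int_0^x(1-\Lambda(y))^+\,dy$.*

*Proof.* Let $L_k(\Lambda)$ be the mean number in an M/M/1/$k$ queue with load $\Lambda$. Run that queue under preemptive last come first served, dismissing the customer who reaches rank $k+1$. Every arrival then earns $\delta_1^k$, so
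$$\Lambda\,\delta^k_1(\nu,1,\Lambda)=\nu\big(1-1/S_k(\Lambda)\big)-L_k(\Lambda).$$
Write $\kappa=k(x)$. Then (6.5) becomes
$$\kappa\le\frac1x\int_0^x\Big(\frac{\nu}{S_{k(y)}(\Lambda(y))}+L_{k(y)}(\Lambda(y))\Big)dy\le\kappa+1. \tag{6.8}$$
Since $k(y)\le\kappa$ for $y\le x$, it follows that for $0<\varepsilon<x$,
$$(\kappa+1)\,x\ge\frac{\nu\varepsilon}{S_\kappa(\Lambda(x-\varepsilon))}. \tag{6.9}$$
By (6.7), $k(y)\to\infty$ for every $y>0$.

(i) From $\Lambda(x)^{\kappa-1}\le D_\kappa(\Lambda(x))<\nu$, we get $\kappa\le1+\log_{\Lambda(x)}\nu$. Then (6.9) gives $\kappa\ge(1-o(1))\log_{\Lambda(x-\varepsilon)}\nu$. Let $\varepsilon\downarrow0$.

(ii) Take $\varepsilon=1/\kappa$ in (6.9). Then $S_\kappa(\Lambda(x-\varepsilon))=O(\kappa)$, so $\kappa=\Omega(\nu^{1/3})$.

For the upper bound, let $j=\lfloor\kappa/2\rfloor$. Since $\Lambda(x/2)>1$, we have $k(x/2)=O(\log\nu)$, so $\theta_j\ge x/2$ for large $\nu$. For $j\le k<\kappa$, the identity $H_{k+1}(\theta_{k+1})=0$ gives
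$$\frac x2\le\theta_{k+1}=\gamma_k(\theta_{k+1})\le\nu\int_{\theta_k}^{\theta_{k+1}}\frac{dy}{S_j(\Lambda(y))}.$$
There is $a>0$ such that $\Lambda(y)\ge1+a(x-y)$ on $[x/2,x]$. On that interval, $S_j(\Lambda(y))\ge(j/2)(1+a(x-y))^{j/2}$. Summing over $k$ gives $(\kappa-j)x/2=O(\nu/j^2)$, so $\kappa=O(\nu^{1/3})$.

(iii) We have $1/S_{k(y)}(\Lambda(y))\to(1-\Lambda(y))^+$. Also $L_{k(y)}(\Lambda(y))/\nu\to0$. Indeed, the mean is bounded when $\Lambda(y)<1$, and $k(y)\le\sqrt{2\nu}$ when $\Lambda(y)\ge1$. Since $L_{k(y)}\le k(y)\le\nu$, dominated convergence in (6.8) finishes the proof. □

The logarithmic and linear regimes of [5] persist, but the square root at critical load becomes a cube root. This is the scale found for dynamic pricing in [11, 16].

## 7. Customers with a common valuation

Suppose now that all customers have value $V$ and differ only in their waiting costs. This population is not ordered, because $V/c$ falls as $c$ rises. The most patient customers are now the best ones to keep, although they are served last. We find the optimum up to a constant in overload, the regime in which the threshold matters most [5].

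**Theorem 6.** *Consider the basic case with $\lambda=\rho>1$ and $V\ge\rho$. Let waiting costs be private, with a continuous distribution function $F$ on $[0,\bar c]$ and $F(0)=0$. The optimal welfare and the optimal revenue both equal*
$$V-\int_0^{\bar c}\log_\rho\min\{V,1/F(y)\}\,dy+O(1), \tag{7.1}$$
*where the error is bounded in terms of $\rho$ and $\bar c$ alone. A truthful mechanism attains (7.1) by admitting when fewer than $K=\lceil\log_\rho V\rceil$ customers are present, serving the highest reported cost first, and never dismissing an admitted customer.*

*Proof.* Constants $C$ depend only on $\rho$ and $\bar c$. Let $N_y$ be the number of customers present with cost above $y$, and let $I$ be the fraction of time that the server is idle. The welfare rate is $V(1-I)-\int_0^{\bar c}\mathbb EN_y\,dy$. Write $\ell(y)=\log_\rho\min\{V,1/F(y)\}$.

*A bound for all policies.* Start empty, and average over $[0,t]$. Let $\beta$ be the fraction of time during which no customer with cost above $y$ is in service. The expected time spent serving the other customers equals their expected number of completions, so $\beta\le I+\rho F(y)$.

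The process $N_y$ crosses each level downward no more often than upward. Summing this inequality over levels gives
$$\mathbb P(N_y\le n+1)\le\beta+\rho\,\mathbb P(N_y\le n),\qquad\mathbb P(N_y=0)\le\beta.$$
Hence $\mathbb P(N_y\le n)\le C\beta\rho^n$, and
$$\mathbb EN_y\ge\log_\rho\frac1{I+\rho F(y)}-C\ge\ell(y)-\log_\rho(\rho+VI)-C. \tag{7.2}$$
Since $VI-\bar c\log_\rho(\rho+VI)\ge-C$, the welfare rate is at most $V-\int_0^{\bar c}\ell+C$. The same bound holds for revenue, because utilities are nonnegative.

*Welfare under the stated policy.* The total number $N$ is that of an M/M/1/$K$ queue. In steady state, $\mathbb P(N=j)\le\rho^{j-K}$, so $I\le1/V$.

Fix $y$ with $F(y)>0$, and let $M=N-N_y$. This count falls only at a completion with $M=N$. Balancing its crossings between $j$ and $j+1$ gives
$$\rho F(y)\,\mathbb P(M=j,\ N<K)=\mathbb P(M=N=j+1)\le\rho^{j+1-K}.$$
A period with $N=K$ has mean length $1$, and the arrival that starts it does not decrease $M$. Therefore
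$$\mathbb P(M\le j,\ N=K)\le\rho\,\mathbb P(M\le j,\ N=K-1).$$
Together these give $\mathbb P(K-M\ge i)\le C\rho^{-i}/F(y)$ for $i\ge1$. Since $N_y\le K-M\le K$, we conclude that, for all $y$,
$$\mathbb EN_y\le\ell(y)+C. \tag{7.3}$$
The policy thus attains (7.1) in welfare.

*Prices.* Admissions and completion epochs do not depend on reports. On every sample path, a higher report is therefore served no later. Given the state, let $T(z)$ be the expected time in the system of an admitted customer who reports $z$, and charge her
$$V-zT(z)-\int_z^{\bar c}T(y)\,dy.$$
Since $T$ is nonincreasing, truthful reporting is optimal and gives nonnegative utility.

Let $w(y)$ be the stationary mean time in the system of an arrival who reports $y$, counting zero if she is refused. Welfare exceeds revenue by $\int_0^{\bar c}\rho F(y)w(y)\,dy$. For $F(y)>0$, choose $y'<y$ with $F(y')=F(y)/2$. By the monotonicity of $w$, Little's law, (7.2) and (7.3),
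$$\tfrac12\rho F(y)w(y)\le\mathbb EN_{y'}-\mathbb EN_y\le\ell(y')-\ell(y)+C\le C.$$
So revenue is within a constant of welfare. □

If $\underline c>0$ is the bottom of the support of $F$, the loss in (7.1) is asymptotic to $\underline c\log_\rho V$. The logarithmic law of [5] then holds with the *smallest* waiting cost. The loss is bounded in $V$ exactly when $\int_0^{\bar c}\ln(1/F(y))\,dy<\infty$, as it is for costs uniform on $[0,\bar c]$. The queue still has logarithmic length, but its deep positions fill with customers who hardly mind waiting.

## 8. Further work

Our exact solution uses one ranking for both service and dismissal. For unordered populations the two rankings can conflict, and we do not have an exact solution, even with a common valuation. It would also be interesting to know how much an ordered population loses when preemption or dismissal is forbidden. Finally, service rates that depend on the type destroy the decomposition into layers and appear to need a different method.
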